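# AN EXPONENTIAL LOWER BOUND ON THE COST OF MULTIPLIER METHODS FOR VARIATIONAL PROBLEMS NEAR A NONCRITICAL MULTIPLIER

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Izmailov, Kurennoy and Solodov extended the local theory of the method of multipliers in three directions: from optimization to variational problems, from second-order sufficiency to strong noncriticality, and from smooth to Lipschitzian data. We show that any two of these extensions allow a deterministic local method whose number of evaluations is polynomial in the condition number $\kappa$ and independent of the dimension, while the three together do not. For equality-constrained problems, the best dimension-independent bound on the number of evaluations of the data and of generalized Jacobians needed to halve the error deterministically is $e^{\Theta(\kappa)}$. For each method, the lower bound holds on one problem, of dimension exponential in $\kappa$, for starting points arbitrarily close to the solution. We also find how far the second-order condition can be relaxed. The cost is polynomial if its violation is at most a fixed fraction, smaller than one, of the noncriticality modulus, and exponential if any fixed multiple larger than one is allowed. For the violation of symmetry, the corresponding threshold lies between $1/\sqrt2$ and $1$. With randomization the expected cost is polynomial. If the multiplier is only noncritical, deterministic methods admit no dimension-independent bound at all.

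**Key words:** variational problem, method of multipliers, noncritical Lagrange multiplier, generalized Jacobian, oracle complexity, lower bound.

**AMS subject classifications.** 65K15, 65Y20, 90C30, 90C60.

# 1 Introduction

This paper is about the work needed to realize the local convergence rates known for multiplier methods. Let $F:\mathbb R^n\to\mathbb R^n$ and $h:\mathbb R^n\to\mathbb R^l$ be such that $F$ and $h'$ are locally Lipschitz-continuous. The primal-dual system of the variational problem with the mapping $F$ and the constraint $h(x)=0$ is

$$G(x,\lambda):=F(x)+(h'(x))^T\lambda=0,\qquad h(x)=0. \tag{1.1}$$

Optimization problems are those with $F=f'$. Given $\lambda^k$, an inverse penalty parameter $\sigma_k>0$ and a tolerance $\tau_k\ge0$, the method of multipliers finds a pair such that

$$\|G(x^{k+1},\lambda^{k+1})\|\le\tau_k,\qquad \lambda^{k+1}=\lambda^k+h(x^{k+1})/\sigma_k. \tag{1.2}$$

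For smooth optimization problems, Fernández and Solodov [10] proved local convergence under second-order sufficiency alone; see [12] for composite problems. Izmailov, Kurennoy and Solodov [14, Theorem 3.1] obtained superlinear convergence with three assumptions relaxed at once: $F$ need not be a gradient, the multiplier need only be strongly noncritical, and $F$ and $h'$ need not be differentiable. Rates for variational problems under an error bound were given later in [18]. All these rates count outer iterations.

We ask whether the theorem of [14] can be supplemented by a reasonable bound on the work inside the iterations. We allow any deterministic method that evaluates the data and their generalized Jacobians. This covers (1.2) with any deterministic inner solver and parameter rules, as well as stabilized and generalized Newton methods.

Scale $F$ so that the noncriticality modulus exceeds one, and let $\kappa$ bound the generalized Jacobians of $G(\cdot,\bar\lambda)$ at the solution. The table shows the number of evaluations needed to halve the error locally, uniformly in the dimension. The definitions are in Section 2.

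| Assumptions | Evaluations |
|---|---|
| strong noncriticality, smooth data | at most $2$ |
| strong noncriticality, optimization problem | $O(\kappa^2\ln 2\kappa)$ |
| second-order condition | $O(\kappa^2\ln 2\kappa)$ |
| strong noncriticality, as in [14] | $e^{\Theta(\kappa)}$ |
| noncriticality | unbounded |

The main result is the lower bound in the fourth row, Theorem 3.1. It already holds near the two preceding rows. For any fixed $\nu>1$, the hard Jacobians can be taken within distance $\nu$ of the symmetric matrices or, alternatively, of the positive semidefinite ones. In the second case the constant $1$ is sharp.

The closest earlier lower bounds are of three kinds.

- Kummer [20] showed that the generalized Newton method can fail for a Lipschitzian equation with a nonsingular generalized Jacobian. His example is one-dimensional and concerns that particular method.
- Jordan, Kornowski, Lin, Shamir and Zampetakis [17] ruled out deterministic dimension-independent methods for Goldstein stationarity. Kornowski [19] and Ding and Yuan [8] strengthened this to bounds exponential in the dimension. These results do not impose regularity at a solution. Under strong noncriticality, a dimension-independent bound does exist, and the question is its size. We borrow from [17] the idea of making derivatives uninformative near the queried points.
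- Dereziński, Epperly and Meyer [7] proved that even orthogonal linear systems need a number of matrix-vector products proportional to the dimension when the transpose is unavailable. Our methods receive whole Jacobians, and hence solve linear systems in one step. To hide a matrix $A$ from them we must report another matrix, and strong noncriticality then constrains the entire segment between the two.

Our construction reports a multiple of the identity and places the spectrum of $A$ on the walls of a long narrow channel around zero. Polynomial approximation on this set is exponentially slow in the length of the channel. The link between such approximation problems and linear iterations is classical [9, 21], and the passage from adaptive methods to Krylov subspaces follows the idea of [3, 7]. We are not aware of an earlier lower bound exponential in the condition number under nonsingularity of the generalized Jacobian.

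Section 2 defines the problem classes and the cost. Section 3 proves the lower bounds, and Section 4 gives the upper bounds that delimit them. Section 5 lists what remains open. Two auxiliary lemmas are proved in the Appendix.

Vector norms are Euclidean, matrix norms are spectral, and $B(q,R)$ is a closed ball. By $\Pi_N$ we denote the set of complex polynomials $p$ of degree at most $N$ with $p(0)=1$.

# 2 Preliminaries

## 2.1 Noncritical multipliers and problem classes

We write $\partial_B$ for the set of limits of Jacobians at nearby points of differentiability, and $\partial$ for its convex hull, the generalized Jacobian [4]. Let $(\bar x,\bar\lambda)$ solve (1.1), and let $\mathcal M(\bar x)$ be the set of multipliers associated with $\bar x$. Put

$$\delta(x,\lambda)=\operatorname{dist}\big((x,\lambda),\{\bar x\}\times\mathcal M(\bar x)\big),\qquad \rho(x,\lambda)=\|(G(x,\lambda),h(x))\|.$$

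Let the columns of $\bar Z$ be an orthonormal basis of $\ker h'(\bar x)$, and write $\hat J=\bar Z^TJ\bar Z$.

The multiplier $\bar\lambda$ is *noncritical* if for no $\xi\ne0$ is zero a limit point of $\bar Z^TG(\bar x+t\bar Z\xi,\bar\lambda)/t$ as $t\to0+$. It is *strongly noncritical* if $\hat J$ is nonsingular for every $J\in\partial_xG(\bar x,\bar\lambda)$. These are the notions of [14, Section 2.1], and the second implies the first. By [13] (see also [14, (2.16)]), noncriticality gives

$$\delta(x,\lambda)=O(\rho(x,\lambda))\quad\text{as }(x,\lambda)\to(\bar x,\bar\lambda). \tag{2.1}$$

For $\kappa>1$, let $\mathcal P(\kappa)$ consist of the problems, of all dimensions and with a marked solution $(\bar x,\bar\lambda)$, for which

$$\|J\|<\kappa,\qquad \|\hat J\xi\|>\|\xi\|\qquad\forall\,J\in\partial_xG(\bar x,\bar\lambda),\ \xi\ne0. \tag{2.2}$$

After scaling $F$, every problem with a strongly noncritical multiplier belongs to some $\mathcal P(\kappa)$.

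For $\nu>0$, define two subclasses by requiring, for the same $J$ and $\xi$,

$$\mathcal P_{\rm sym}(\kappa,\nu):\qquad \tfrac12\|\hat J-\hat J^T\|<\nu, \tag{2.3}$$

$$\mathcal P_{\rm mon}(\kappa,\nu):\qquad \langle\hat J\xi,\xi\rangle>-\nu\|\xi\|^2. \tag{2.4}$$

For every $\nu>0$, the first subclass contains the optimization problems in $\mathcal P(\kappa)$. The second contains the problems in $\mathcal P(\kappa)$ satisfying the second-order condition $\langle\hat J\xi,\xi\rangle>0$.

## 2.2 Methods and their local cost

An *oracle* called at $(x,\lambda)$ returns $F(x)$, $h(x)$, $h'(x)$ and the Jacobian of $G(\cdot,\lambda)$ at $x$. Where this Jacobian does not exist, it returns an element of the corresponding set $\partial_B$.

A *deterministic method* receives $(x^0,\lambda^0)$ and produces points $(x^k,\lambda^k)$, $k\ge1$. Each of them is a Borel function of the starting point and of the oracle's answers at the preceding points. From here on, $k$ counts oracle calls rather than outer iterations. There is no restriction on memory, arithmetic or the location of the points.

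For $\varepsilon\in(0,1)$, the task is to reach

$$\|x^k-\bar x\|\le\varepsilon\,\delta(x^0,\lambda^0). \tag{2.5}$$

The *local cost* $\mathcal N(\mathcal C,\varepsilon)$ of a class $\mathcal C$ is the least positive integer $N$ for which some deterministic method has the following property. For each problem in $\mathcal C$ and each oracle, (2.5) holds for some $k\le N$ whenever the starting point is close enough to $(\bar x,\bar\lambda)$.

The method may depend on $\mathcal C$ and $\varepsilon$. As in local convergence theorems, the neighbourhood may depend on the problem in any way. A lower bound therefore requires a single problem with bad starting points in every neighbourhood of its solution.

We shall use logarithmic cutoffs, a device familiar from John's work on near-isometries [16]. For every $\eta>0$ there is a smooth $\chi:\mathbb R_+\to[0,1]$ such that

$$\chi=1\ \text{near }0,\qquad \chi=0\ \text{on }[1/2,\infty),\qquad t|\chi'(t)|\le\eta\quad\forall\,t\ge0. \tag{2.6}$$

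It suffices to take a slowly varying function of $\ln t$.

# 3 Main results

## 3.1 Construction of hard problems

We first show that an affine mapping can be modified so that its values at the queried points are kept, while its derivatives there carry no information.

**Lemma 3.1** *Let $\Gamma:[0,1]\to\mathbb R^{d\times d}$ be continuously differentiable, $A=\Gamma(0)$, $\Omega=\Gamma(1)$, and $\eta>0$. Let $\{z_j^k\}_{j\ge1}$, $k=0,\dots,N$, be sequences in $\mathbb R^d$ with $z_j^0\to\bar z$.*

*Then, after passing to a subsequence in $j$, there is a Lipschitz-continuous $E:\mathbb R^d\to\mathbb R^d$ with $E(\bar z)=0$ and the following properties.*

*(i) Wherever $E'$ exists, it is within distance $\eta$ of $\Gamma([0,1])$.*

*(ii) At each $q=z_j^k$ one has $E(q)=A(q-\bar z)$ and $\Omega\in\partial_BE(q)$. If $E'(q)$ exists, it equals $\Omega$.*

*(iii) If all $\Gamma(t)$ are orthogonal, then $E$ is a bijection, and $E$ and $E^{-1}$ have Lipschitz constant $1+\eta$.*

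**Proof.** Pass to a subsequence along which each of the $N+1$ sequences is constant, or tends to infinity, or converges with its positive distance to the limit at least halving at every step. Let $Y$ be the finite set of finite limits. It contains $\bar z$.

For $y\in Y$ and small $t>0$, the shell $t\le\|z-y\|<2t$ contains at most $N+1$ of the points $z_j^k$. Divide it into $N+2$ shells of equal width. One of them contains none of these points. Hence some point of the original shell is at distance at least $t/(2N+4)$ from all $z_j^k$ and from the boundary of that shell. Choose one such *auxiliary point* for each $y\in Y$ and each small $t=2^{-i}$.

Let $X$ consist of $Y$, all $z_j^k$ and all auxiliary points. Its set of accumulation points is $Y$. For $q\in X\setminus Y$ put

$$R_q=\tfrac14\operatorname{dist}(q,X\setminus\{q\})>0.$$

The balls $B(q,R_q)$ are pairwise disjoint. For the auxiliary points associated with $y$,

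$$R_q\ge\|q-y\|/(16N+32). \tag{3.1}$$

Take $\chi$ as in (2.6), with $t|\chi'(t)|\max\|\Gamma'\|\le\eta$. Define

$$E(z)=A(q-\bar z)+\Gamma\big(\chi(\|z-q\|/R_q)\big)(z-q),\qquad z\in B(q,R_q), \tag{3.2}$$

and set $E(z)=A(z-\bar z)$ outside these balls.

Since $R_q\le\operatorname{dist}(q,Y)/4$, the family of balls is locally finite outside $Y$, and $E$ is continuously differentiable there. The derivative of (3.2) is $\Gamma(\chi(t))$, where $t=\|z-q\|/R_q$, plus a matrix of norm at most $t|\chi'(t)|\max\|\Gamma'\|\le\eta$. Moreover,

$$E(z)-A(z-\bar z)=O(\operatorname{dist}(z,Y)).$$

Thus $E$ is continuous, with a bounded derivative outside a finite set, and so it is Lipschitz-continuous. It equals $A(\cdot-\bar z)$ on $X$. This proves (i) and (ii) outside $Y$.

Let $y\in Y$. For a fixed $c>0$ and all $q\in X\setminus Y$, we have $E(q+v)-E(q)=\Omega v$ whenever $\|v\|\le cR_q$. Letting $q\to y$ along auxiliary points gives $\Omega\in\partial_BE(y)$. If $E'(y)$ exists, the same identity gives $(E'(y)-\Omega)v=o(\|q-y\|)$ uniformly for these $v$. By (3.1), $E'(y)=\Omega$. This completes (i) and (ii).

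In case (iii), $E$ maps each sphere about $q$ of radius at most $R_q$ bijectively onto the sphere of the same radius about $A(q-\bar z)$, as does the affine isometry $A(\cdot-\bar z)$. Hence $E$ is a bijection. Its inverse has the form (3.2) on the image balls, with $\Gamma^T$ in place of $\Gamma$, so the derivative estimate applies to both mappings. ∎

Fix $N\ge1$ and set

$$d=2(N+1)(2N+1). \tag{3.3}$$

Identify $\mathbb R^d$ with the product of $2N+1$ copies of $\mathbb C^{N+1}$. Let $B$ be any $l\times n$ matrix with $\dim\ker B=d$, and let the columns of $Z$ be an orthonormal basis of $\ker B$. Our problems have the form

$$F(x)=ZE(Z^Tx),\qquad h(x)=Bx,\qquad \bar x=Z\bar z,\qquad\bar\lambda=0, \tag{3.4}$$

where $E(\bar z)=0$. Here $\mathcal M(\bar x)=\ker B^T$ and $\partial_xG(\bar x,\bar\lambda)=Z\,\partial E(\bar z)Z^T$. The constraints may be regular or degenerate.

**Proposition 3.1** *For $i=1,\dots,2N+1$, let $\gamma_i:[0,1]\to\mathbb C$ be a continuously differentiable path from $\zeta_i$ to a common endpoint $\omega$. Let $D(t)$ act on the $i$th copy of $\mathbb C^{N+1}$ as multiplication by $\gamma_i(t)$. Suppose that $\alpha_i\ge0$, $\sum_i\alpha_i=1$, $m>0$, and*

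$$\sum_i\alpha_i|p(\zeta_i)|^2\ge m^2\qquad\forall\,p\in\Pi_N. \tag{3.5}$$

*Then for every deterministic method, every $\beta\in(0,m)$ and every $\eta>0$, there are a unitary $U$, a mapping $E$ given by Lemma 3.1 for $\Gamma(t)=UD(t)U^*$, and an oracle for (3.4), with the following property. Every neighbourhood of $\bar x$ contains a point $x^0\ne\bar x$ such that the run from $(x^0,0)$ satisfies*

$$\|Z^T(x^k-\bar x)\|\ge\beta\|x^0-\bar x\|,\qquad k=0,\dots,N. \tag{3.6}$$

**Proof.** Write $D=D(0)$. Fix a unit vector $a\in\mathbb C^{N+1}$, and let $e$ be the unit vector with blocks $\sqrt{\alpha_i}\,a$.

For a pair $(U,\bar z)$, give the method the fictitious answers

$$ZUDU^*(Z^Tx-\bar z),\qquad Bx,\qquad B,\qquad Z\Omega Z^T, \tag{3.7}$$

where $\Omega$ is multiplication by $\omega$. Start it at $x^0=Z(\bar z+rUe)$, $\lambda^0=0$, with $r>0$, and put $z^k=Z^Tx^k$. Let $H_r$ be the Borel set of pairs $(U,\bar z)$ for which $\|z^k-\bar z\|\ge\beta r$ for all $k\le N$.

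Let $U$ be Haar distributed, and let $y\in\mathbb R^d$ be an independent standard Gaussian vector. Take first $\bar z=y-rUe$, so that $z^0=y$. With $v^k=z^k-y$,

$$UDU^*(z^k-\bar z)=rUDe+UDU^*v^k.$$

Thus $v^k$ is a Borel function of $y$, $UDe$ and the vectors $UDU^*v^j$, $1\le j<k$. Lemma A.2 provides independent standard complex Gaussian vectors $g^1,\dots,g^N$ such that, almost surely,

$$U^*(z^k-\bar z)=re+U^*v^k\in r\,p_k(D)e+W$$

for some $p_k\in\Pi_N$. Here $W$ is the smallest complex $D$-invariant subspace containing all $g^j$.

The $i$th block of a vector in $W$ belongs to the span $W_i$ of the $i$th blocks of $g^1,\dots,g^N$. By (3.5),

$$\|z^k-\bar z\|^2\ge r^2\sum_i\alpha_i|p_k(\zeta_i)|^2\operatorname{dist}(a,W_i)^2\ge r^2m^2\min_i\operatorname{dist}(a,W_i)^2.$$

The $W_i$ are independent, uniformly distributed hyperplanes of $\mathbb C^{N+1}$. Since $\beta/m<1$, all the distances are at least $\beta/m$ with some probability $\pi_0>0$ independent of $r$. Hence

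$$\mathbb P\{(U,y-rUe)\in H_r\}\ge\pi_0.$$

A translation of length $r$ changes the standard Gaussian distribution by at most $r$ in total variation. Conditioning on $U$, we obtain $\mathbb P\{(U,y)\in H_r\}\ge\pi_0-r$. By the reverse Fatou inequality, $(U,y)$ belongs to infinitely many of the sets $H_{1/j}$ with probability at least $\pi_0$.

Fix a pair $(U,\bar z)$ belonging to infinitely many of them, and apply Lemma 3.1 to the corresponding runs. By (ii), the answers (3.7) at all points of the retained runs are valid oracle answers for (3.4). Choose the oracle accordingly. By induction on $k$, these runs are then actual runs on (3.4), and they satisfy (3.6). ∎

## 3.2 Lower bounds

It remains to choose the paths $\gamma_i$. For strong noncriticality we take straight segments, so that convexification adds nothing to $\Gamma([0,1])$.

**Theorem 3.1** *Let $1<\nu\le2$ and $(\nu-1)\kappa>8$. Let $\mathcal C$ be either $\mathcal P_{\rm sym}(\kappa,\nu)$ or $\mathcal P_{\rm mon}(\kappa,\nu)$. Let $N\ge1$, and let $B$ be any matrix whose kernel has dimension (3.3).*

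*Then for every deterministic method there are a problem in $\mathcal C$ with $h(x)=Bx$, an oracle, and starting points $(x^0,\bar\lambda)$ with $x^0\ne\bar x$ arbitrarily close to $\bar x$, such that for $k=0,\dots,N$*

$$\min\Big\{\|x^k-\bar x\|,\ \inf_\lambda\|G(x^k,\lambda)\|\Big\}\ge\exp\big(-4Ne^{-(\nu-1)\kappa/6}\big)\,\delta(x^0,\bar\lambda). \tag{3.8}$$

*In particular, for all $\varepsilon\in(0,1)$,*

$$\mathcal N(\mathcal C,\varepsilon)\ge\tfrac14\,e^{(\nu-1)\kappa/6}\ln(1/\varepsilon). \tag{3.9}$$

**Proof.** Put

$$b=(1+\nu)/2,\qquad \ell=(\nu-1)\kappa/4,\qquad\omega=\kappa-1.$$

Then $1<b<\nu<\ell$ and $\ell/b\ge(\nu-1)\kappa/6$. Let $\Sigma\subset\mathbb C$ be the union of the upper, lower and right sides of the rectangle $[-\ell,b]\times[-b,b]$. Lemma A.1 gives nodes $\zeta_i\in\Sigma$ and weights satisfying (3.5) with

$$m>\beta:=\exp\big(-4Ne^{-(\nu-1)\kappa/6}\big).$$

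Set $\gamma_i(t)=(1-t)\zeta_i+t\omega$. We claim that

$$1<|\gamma_i(t)|<\kappa,\qquad|\operatorname{Im}\gamma_i(t)|<\nu\qquad\forall\,t\in[0,1]. \tag{3.10}$$

The upper estimates follow from $|\zeta_i|\le\ell+b<\kappa$ and $|\operatorname{Im}\zeta_i|\le b$. If $\zeta_i$ is on the right side of the rectangle, then $\operatorname{Re}\gamma_i(t)\ge b>1$. If $\zeta_i=s\pm\mathrm ib$, the distance from zero to the line through $\zeta_i$ and $\omega$ is

$$\frac{\omega b}{\sqrt{(\omega-s)^2+b^2}}\ge\frac{\omega b}{\omega+\ell+b}>1,$$

because $\omega(b-1)-\ell-b=\ell-\nu>0$. This proves (3.10).

For any unitary $U$, the matrices $\Gamma(t)=UD(t)U^*$ form a segment of normal matrices. As real matrices, they have singular values in $(1,\kappa)$ and skew-symmetric parts of norm less than $\nu$. For small $\eta>0$, independent of $U$, the same holds throughout the closed $\eta$-neighbourhood of this segment. This neighbourhood is convex.

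Apply Proposition 3.1. By Lemma 3.1(i), the neighbourhood contains $\partial E(z)$ for every $z$. Therefore (3.4) belongs to $\mathcal P_{\rm sym}(\kappa,\nu)$. The mean-value theorem gives, for all $x$ and $\lambda$,

$$\|G(x,\lambda)\|\ge\|Z^TG(x,\lambda)\|=\|E(Z^Tx)\|\ge\|Z^T(x-\bar x)\|.$$

Thus (3.6) implies (3.8).

For $\mathcal P_{\rm mon}(\kappa,\nu)$, multiply all paths by the imaginary unit. This preserves (3.5) and the singular values. The symmetric parts of the matrices $\Gamma(t)$ now have norm less than $\nu$, and the same argument applies.

Finally, (2.5) and (3.8) are incompatible when $\beta>\varepsilon$, which gives (3.9). ∎

**Remark 3.1** These problems satisfy the assumptions of [14, Theorem 3.1]. In fact, from the starting points above, the exact method (1.2) terminates in one iteration for every $\sigma_0>0$. Its subproblem splits into $E(Z^Tx)=0$ and $B^TBx=0$, whose only solution is $\bar x$.

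On the other hand, take any $N<\frac{\ln2}{4}e^{(\nu-1)\kappa/6}$ and any deterministic inner solver. By (3.8), on the corresponding problem $N$ oracle calls do not complete that first iteration, even with the loose tolerance $\tau_0=\delta(x^0,\lambda^0)/2$.

If only noncriticality is required, the paths may be curved, and the cost is no longer bounded. The linear part of the next construction is the well-known stagnation of Krylov methods on the roots of unity; see [7].

**Theorem 3.2** *Let $N\ge1$, $\eta>0$, $\beta\in(0,1)$, and let the kernel of $B$ have dimension (3.3). For every deterministic method there are a problem (3.4) and an oracle such that $\bar\lambda$ is noncritical, $E$ and $E^{-1}$ have Lipschitz constant $1+\eta$, and*

$$\|x^k-\bar x\|\ge\beta\,\delta(x^0,\bar\lambda),\qquad k=0,\dots,N,$$

*for some starting points $(x^0,\bar\lambda)$ with $x^0\neq\bar x$ arbitrarily close to $\bar x$.*

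**Proof.** Let $\zeta_i=e^{\mathrm i\varphi_i}$ be the roots of unity of order $2N+1$, with equal weights, and let $\gamma_i(t)=e^{\mathrm i(1-t)\varphi_i}$. The left-hand side of (3.5) is the sum of the squared moduli of the coefficients of $p$. Hence (3.5) holds with $m=1$. Apply Proposition 3.1 and Lemma 3.1(iii). Noncriticality follows from

$$\|Z^TG(\bar x+tZ\xi,0)\|=\|E(\bar z+t\xi)\|\ge t\|\xi\|/(1+\eta).\qquad∎$$

# 4 Upper bounds

We now show that the exponential order in Theorem 3.1, the restriction to deterministic methods, and the constant $1$ in the condition on $\nu$ for $\mathcal P_{\rm mon}$ cannot be improved. We treat equations first.

Let $\mathcal J$ be a compact convex set of square matrices with singular values in $[1,\kappa]$. Let $E:\mathbb R^d\to\mathbb R^d$, where $d$ is now arbitrary, be a uniform limit of smooth mappings with Jacobians in $\mathcal J$. Then

$$E(z)-E(z')\in\mathcal J(z-z')\qquad\forall\,z,z'. \tag{4.1}$$

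The procedures below adapt known ideas. Part (a) is a recursive form of the method of continuity [11, Theorem 5.2]. Part (b) is the relaxed proximal method for cohypomonotone mappings [5, 2]. Part (c) uses a finite-difference analogue of Hamiltonian gradient descent [1], analysed here without smoothness or exact symmetry. Part (d) uses the sampling technique of [22, 6].

**Proposition 4.1** *Let one matrix $J_0\in\mathcal J$ be known, let $\varepsilon\in(0,1)$, and put $\Lambda=\ln(2\kappa/\varepsilon)$. A point $z$ with $\|E(z)\|\le\varepsilon\|E(0)\|/(2\kappa)$ can be found with the following numbers of evaluations of $E$:*

*(a) $O(2^{10\kappa}\Lambda)$ in general;*

*(b) $O(\kappa^2(1-\nu)^{-5}\Lambda)$ if $0<\nu<1$ and $\langle J\xi,\xi\rangle\ge-\nu\|\xi\|^2$ for all $J\in\mathcal J$ and all $\xi$;*

*(c) $O(\kappa^2(1-2\nu^2)^{-3}\Lambda)$ if $0<\nu<1/\sqrt2$ and $\|J-J^T\|\le2\nu$ for all $J\in\mathcal J$;*

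*(d) $O(\kappa^4\ln(2\kappa)\Lambda)$ in expectation, by a randomized procedure, if each evaluation also returns a matrix in $\mathcal J$ that equals $E'(z)$ for almost all $z$.*

*The procedures in (a)–(c) are deterministic, and the implied constants are absolute. All evaluation points have norm at most $C\|E(0)\|$, where $C$ depends only on $\kappa,\nu,\varepsilon$.*

**Proof.** (a) Let $M=\lceil10\kappa\rceil$ and

$$E_j(z)=(1-j/M)J_0z+(j/M)E(z),\qquad j=0,\dots,M.$$

Each $E_j$ satisfies (4.1), and $E_{j+1}-E_j$ has Lipschitz constant $1/5$. We construct a procedure $P_j$ that, given $z$, $E(z)$ and a target $c$, returns $z'$ and $E(z')$ with

$$\|E_j(z')-c\|\le\tfrac14\|E_j(z)-c\|.$$

The procedure $P_0$ solves a linear system and makes one evaluation. Given $P_j$, put $r=E_{j+1}(z)-c$ and apply $P_j$ at $z$ with target $E_j(z)-r$. Its output satisfies $\|z'-z\|\le\|E_j(z')-E_j(z)\|\le5\|r\|/4$. Consequently,

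$$\|E_{j+1}(z')-c\|\le\|E_j(z')-E_j(z)+r\|+\tfrac15\|z'-z\|\le\tfrac12\|r\|.$$

Two such passes define $P_{j+1}$. Thus $P_M$ uses $2^M$ evaluations, and repeating it with $c=0$ proves (a). By (4.1), its outputs form a Cauchy sequence. So $E$ has a zero $z^*$, and $\|z^*\|\le\|E(0)\|$.

(b) Put $\theta=1-\nu$. The mapping $I+E$ is strongly monotone with modulus $\theta$ and has Lipschitz constant $2\kappa$. Given $z$, let $y+E(y)=z$ and $T=z-y=E(y)$. Since $\|y-z^*\|\le\|T\|$,

$$\langle T,z-z^*\rangle\ge\theta\|T\|^2,\qquad \theta\|T\|\le\|z-z^*\|\le2\|T\|.$$

Hence $\|z-\theta T-z^*\|^2\le\|z-z^*\|^2-\theta^2\|T\|^2$, and

$$\|z-\theta T-z^*\|\le(1-\theta^2/8)\|z-z^*\|.$$

To approximate $y$, iterate $w\mapsto w-\theta(w+E(w)-z)/(4\kappa^2)$ from $w=z$. This mapping is a contraction with factor $(1-\theta^2/(4\kappa^2))^{1/2}$. After $O(\kappa^2\theta^{-2}\ln(2/\theta))$ steps, $\|w-y\|\le\theta^2\|T\|/16$. The update $z^+=z-\theta(z-w)$ then satisfies

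$$\|z^+-z^*\|\le(1-\theta^2/16)\|z-z^*\|.$$

It suffices to make $O(\theta^{-2}\Lambda)$ updates from $z=0$.

(c) Put $\theta=1-2\nu^2$, $t=\theta/(8\kappa)$ and $s=\theta/(144\kappa)$. Starting at zero, iterate

$$z^+=z-sg(z),\qquad g(z)=E(z+tE(z))-E(z).$$

Finitely many iterates depend continuously on $E$, so we may assume that $E$ is smooth. Define

$$Q(z,v)=\int_0^1\langle E(z+\tau v),v\rangle\,d\tau,\qquad \Phi(z)=Q(z,tE(z))-\tfrac t2\|E(z)\|^2.$$

The Lipschitz bound on $E$ gives

$$\tfrac t4\|E(z)\|^2\le\Phi(z)\le t\|E(z)\|^2. \tag{4.2}$$

Let $v=tE(z)$, $J_\tau=E'(z+\tau v)$ and $J=\int_0^1J_\tau\,d\tau\in\mathcal J$. Then $g:=g(z)=Jv$, so $\|g\|\ge\|v\|$. Differentiation and integration by parts give

$$\nabla_zQ=J^Tv,\qquad\nabla_vQ=E(z+v)+r,\qquad r=\int_0^1\tau(J_\tau^T-J_\tau)v\,d\tau,$$

where $\|r\|\le\nu\|v\|\le\|g\|$. Therefore

$$\nabla\Phi(z)=J^Tv+tE'(z)^T(g+r),$$

and the last term has norm at most $\theta\|g\|/4$. Since $\|Jv\|^2+\|J^Tv\|^2\ge2\|v\|^2$,

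$$2\langle J^Tv,Jv\rangle\ge\|Jv\|^2+\|J^Tv\|^2-4\nu^2\|v\|^2\ge\theta\|g\|^2.$$

Also $\|J^Tv\|\le(1+2\nu)\|g\|$. Thus, at every point,

$$\langle\nabla\Phi,g\rangle\ge\tfrac\theta4\|g\|^2,\qquad\|\nabla\Phi\|\le3\|g\|.$$

The mapping $g$ has Lipschitz constant $3\kappa$. For $w\in[z,z^+]$ we therefore have $\|g(w)-g(z)\|\le3\kappa s\|g(z)\|\le\|g(z)\|/2$, and

$$\langle\nabla\Phi(w),g(z)\rangle\ge\|g(w)\|\Big(\tfrac\theta4\|g(w)\|-9\kappa s\|g(z)\|\Big)\ge\tfrac\theta{32}\|g(z)\|^2.$$

By (4.2), $\|g(z)\|^2\ge t^2\|E(z)\|^2\ge t\Phi(z)$. Integration along the step yields

$$\Phi(z^+)\le(1-st\theta/32)\Phi(z).$$

Together with (4.2), this proves (c).

(d) Given $z$ with $E(z)\ne0$, put

$$u=E(z)/\|E(z)\|,\qquad\psi=\langle u,E(\cdot)\rangle,\qquad s=\|E(z)\|/(4\kappa^2),\qquad\alpha=1/(8\kappa^2).$$

We maintain a vector $g$ in the convex set $\{J^Tu\mid J\in\mathcal J\}$, so that $1\le\|g\|\le\kappa$. Initially $g=J_0^Tu$. With $v=g/\|g\|$, test whether $\psi(z)-\psi(z-sv)\ge s/4$. If so, accept $z-sv$, for which

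$$\|E(z-sv)\|^2\le\|E(z)\|^2-\tfrac s2\|E(z)\|+\kappa^2s^2=\Big(1-\frac1{16\kappa^2}\Big)\|E(z)\|^2.$$

Otherwise, draw $w$ uniformly from $B(0,s/(8\kappa))$ and, independently, $\tau$ uniformly from $[0,1]$. Compute $a=\nabla\psi(z+w-\tau sv)$. Then

$$\mathbb E\langle a,v\rangle=s^{-1}\mathbb E[\psi(z+w)-\psi(z+w-sv)]\le\tfrac12.$$

Replace $g$ by $g^+=g+\alpha(a-g)$ and repeat the test. Conditionally on the past,

$$\mathbb E\|g^+\|^2\le\|g\|^2+2\alpha\big(\tfrac12\|g\|-\|g\|^2\big)+4\alpha^2\kappa^2\le(1-\alpha/2)\|g\|^2.$$

Since $\|g\|\ge1$ throughout, the first $k$ tests all fail with probability at most $\kappa^2(1-\alpha/2)^k$. An acceptance thus takes $O(\kappa^2\ln2\kappa)$ tests in expectation, and $O(\kappa^2\Lambda)$ acceptances suffice.

It remains to bound the evaluation points. In (a)–(c) their number is bounded, and each is a linear combination of earlier points and values with bounded matrix coefficients. In (d), accepted points have norm at most $2\|E(0)\|$ by (4.1), and every trial point is within $\|E(0)\|$ of one of them or of zero. ∎

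To pass to degenerate constraints, we identify the rank of $h'(\bar x)$ by truncating singular values, as in [15].

**Theorem 4.1** *With $\Lambda=\ln(2\kappa/\varepsilon)$,*

$$\mathcal N(\mathcal P(\kappa),\varepsilon)=O(2^{10\kappa}\Lambda),$$

$$\mathcal N(\mathcal P_{\rm mon}(\kappa,\nu),\varepsilon)=O\big(\kappa^2(1-\nu)^{-5}\Lambda\big)\quad\text{for }0<\nu<1,$$

$$\mathcal N(\mathcal P_{\rm sym}(\kappa,\nu),\varepsilon)=O\big(\kappa^2(1-2\nu^2)^{-3}\Lambda\big)\quad\text{for }0<\nu<1/\sqrt2.$$

*The subclass of $\mathcal P(\kappa)$ in which $\partial_xG(\bar x,\bar\lambda)$ is a singleton has local cost at most $2$. On all of $\mathcal P(\kappa)$, a randomized method started close enough to $(\bar x,\bar\lambda)$ reaches (2.5) in $O(\kappa^4\ln(2\kappa)\Lambda)$ expected calls.*

**Proof.** Write $\delta=\delta(x^0,\lambda^0)$, $\rho=\rho(x^0,\lambda^0)$ and $B=h'(\bar x)$. We may assume that $\delta>0$. By (2.1) and Lipschitz continuity, $\delta$ and $\rho$ have the same order. The constants in this proof may depend on the problem.

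Obtain $\tilde B$ from $h'(x^0)$ by replacing the singular values below $\sqrt\rho$ with zero. For starting points close enough to the solution, $\tilde B$ has the rank of $B$, $\tilde B-B=O(\delta)$, and the pseudoinverse $\tilde B^\dagger$ is bounded. Let the columns of $Z$ be an orthonormal basis of $\ker\tilde B$, and put

$$\hat x=x^0-\tilde B^\dagger h(x^0),\qquad E(z)=Z^TG(\hat x+Zz,\lambda^0).$$

Since $h(x^0)=\tilde B(x^0-\bar x)+O(\delta^2)$, the vector $\tilde z=Z^T(\bar x-x^0)$ satisfies

$$\|\tilde z\|\le\delta,\qquad\hat x+Z\tilde z=\bar x+O(\delta^2). \tag{4.3}$$

If $\ker B=\{0\}$, this already proves the assertions. Otherwise, let $\pi$ be the projection of $\lambda^0$ onto $\mathcal M(\bar x)$. Then

$$E(\tilde z)=Z^T(B-\tilde B)^T(\lambda^0-\pi)+O(\delta^2)=O(\delta^2). \tag{4.4}$$

Let $\mathcal K_\eta$ be the closed $\eta$-neighbourhood of $\partial_xG(\bar x,\bar\lambda)$. The matrix $Z$ is $O(\delta)$-close to an orthonormal basis of $\ker B$. By compactness and the strict inequalities in (2.2)–(2.4), for small $\eta$ and $\delta$ the convex set $\mathcal J=Z^T\mathcal K_{2\eta}Z$ satisfies the relevant assumptions of Proposition 4.1.

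By upper semicontinuity and the Lipschitz continuity of $h'$, we have $\partial_xG(x,\lambda^0)\subset\mathcal K_\eta$ on a fixed ball $B(\bar x,R)$ for all $\lambda^0$ near $\bar\lambda$. Choose $\bar J\in\partial_xG(\bar x,\bar\lambda)$ and let $L(x)=G(\bar x,\lambda^0)+\bar J(x-\bar x)$. For the analysis only, replace $G(\cdot,\lambda^0)$ by

$$L(x)+\chi(\|x-\bar x\|/R)\big(G(x,\lambda^0)-L(x)\big).$$

With a sufficiently slow cutoff (2.6), this mapping has Jacobians in $\mathcal K_{2\eta}$ almost everywhere in $\mathbb R^n$. It agrees with $G(\cdot,\lambda^0)$ on a fixed smaller ball. Mollification shows that the corresponding $E$ is a uniform limit of smooth mappings with Jacobians in $\mathcal J$.

The first oracle call provides $J_0\in\mathcal J$. By (4.3) and (4.4), $\|E(0)\|\le\kappa\delta+O(\delta^2)$. So for small $\delta$ the procedures of Proposition 4.1 evaluate only the unmodified mapping. Their output satisfies

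$$\|\hat x+Zz-\bar x\|\le\|E(z)\|+\|E(\tilde z)\|+O(\delta^2)\le\varepsilon\delta/2+O(\delta^2)\le\varepsilon\delta.$$

If the generalized Jacobian is a singleton, $\mathcal J$ has diameter at most $4\eta$. By (4.1), the point $z=-J_0^{-1}E(0)$ then satisfies $\|E(z)\|\le4\eta\|E(0)\|$. This takes two calls, and we may choose $\eta\le\varepsilon/(8\kappa)$.

For the randomized method, add to $\hat x$ a vector drawn uniformly from $B(0,\rho^2)$. This preserves (4.3) and (4.4). By the theorems of Rademacher and Fubini, almost surely the oracle then provides $E'(z)$ for almost all $z$ near zero, and part (d) applies. ∎

Combining Theorems 3.1 and 4.1 gives the following.

**Corollary 4.1** *As $\kappa\to\infty$, $\mathcal N(\mathcal P(\kappa),1/2)=e^{\Theta(\kappa)}$. The same holds for $\mathcal P_{\rm mon}(\kappa,\nu)$ and $\mathcal P_{\rm sym}(\kappa,\nu)$ with any fixed $\nu>1$. The cost is polynomial in $\kappa$ for $\mathcal P_{\rm mon}(\kappa,\nu)$ with fixed $\nu<1$, and for $\mathcal P_{\rm sym}(\kappa,\nu)$ with fixed $\nu<1/\sqrt2$.*

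# 5 Concluding remarks and open questions

The assumptions of [14] give fast convergence of the outer iterations, but no deterministic implementation has a dimension-independent local cost polynomial in the condition number. Restoring any one of smoothness, symmetry or the second-order condition gives a local method with such a cost. So does randomization.

As is usual for dimension-independent complexity [21], the dimension of our examples grows with the number of calls. In terms of $n$, Theorem 3.1 says that a condition number of order $\ln n$ can force order $\sqrt n$ evaluations of full Jacobians before the error is halved. We do not know whether a deterministic bound polynomial in both $n$ and $\kappa$ is possible.

The lower bounds concern the first $N$ calls from starting points arbitrarily close to the solution. They do not describe the asymptotic rate of a single run. They also do not apply under the additional assumption of semismoothness at the solution.

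The cost for $\mathcal P_{\rm mon}(\kappa,1)$, and for $\mathcal P_{\rm sym}(\kappa,\nu)$ with $1/\sqrt2\le\nu\le1$, remains open. So does the best constant in the exponent.

# Appendix

The first lemma quantifies how little a polynomial can grow at the closed end of a narrow channel.

**Lemma A.1** *Let $\ell\ge b>0$ and $N\ge1$. Let $\Sigma\subset\mathbb C$ be the union of the upper, lower and right sides of $[-\ell,b]\times[-b,b]$. Then there are $\zeta_1,\dots,\zeta_{2N+1}\in\Sigma$ and weights $\alpha_i\ge0$ summing to one for which (3.5) holds with some $m>\exp(-4Ne^{-\ell/b})$.*

**Proof.** Let $p$ have degree at most $N$, with $|p|\le1$ on $\Sigma$. Map the upper side of the rectangle affinely onto $[-1,1]$. The points of the left side are sent to points $w$ with $|w|\le\sqrt5$.

By Bernstein's inequality, a polynomial of degree at most $N$ bounded by one on $[-1,1]$ is bounded at $w$ by $\max_\pm|w\pm\sqrt{w^2-1}|^N$. Hence $|p|\le(\sqrt5+\sqrt6)^N\le5^N$ on the left side.

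With $a=\pi/(3b)$, the harmonic function

$$s+\mathrm it\mapsto2N\ln5\;e^{-a(s+\ell)}\cos(at)$$

is nonnegative on the rectangle and at least $N\ln5$ on its left side. By the maximum principle, it majorizes the subharmonic function $\ln|p|$. In particular,

$$\ln|p(0)|\le2N\ln5\;e^{-a\ell}<4Ne^{-\ell/b}.$$

Thus $m:=\min_{p\in\Pi_N}\max_\Sigma|p|$ satisfies the required estimate.

Let $p_*$ attain this minimum. By the optimality condition for a maximum of smooth convex functions, zero belongs to the convex hull of the vectors

$$\overline{p_*(\zeta)}\,(\zeta,\zeta^2,\dots,\zeta^N)\in\mathbb C^N,\qquad\zeta\in\Sigma,\quad|p_*(\zeta)|=m.$$

Carathéodory's theorem gives $2N+1$ nodes and weights representing zero. For every $p\in\Pi_N$, the polynomial $p-p_*$ is then orthogonal to $p_*$ in the weighted inner product. Therefore

$$\sum_i\alpha_i|p(\zeta_i)|^2\ge\sum_i\alpha_i|p_*(\zeta_i)|^2=m^2.\qquad∎$$

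The second lemma is a version of the reduction of adaptive methods to block Krylov methods in [3, 7].

**Lemma A.2** *Let $D$ be a complex square matrix, $e$ a vector, $U$ a Haar-distributed unitary matrix, and $y$ a random vector independent of $U$. For $k=1,\dots,N$, let $v^k$ be a Borel function of $y$, $UDe$ and $UDU^*v^j$, $1\le j<k$.*

*Then, on an extension of the probability space, there are independent standard complex Gaussian vectors $g^1,\dots,g^N$ such that almost surely*

$$U^*v^k\in\operatorname{span}\{De,\dots,D^ke\}+W,\qquad k=1,\dots,N,$$

*where $W$ is the smallest $D$-invariant subspace containing $g^1,\dots,g^N$. All subspaces and spans are complex.*

**Proof.** Let $f^1,\dots,f^N$ be standard complex Gaussian vectors, independent of each other and of $(U,y)$. Put

$$V_0=\operatorname{span}\{De\},\qquad V_k=V_{k-1}+\operatorname{span}\{U^*v^k,DU^*v^k\}.$$

Let $\mathcal F_k$ be generated by $y$, $UDe$ and the vectors $U^*v^j$, $UDU^*v^j$, $f^j$ for $j\le k$. It determines $V_k$, the restriction of $U$ to $V_k$, and $v^{k+1}$.

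Step $k$ discloses first the preimage under $U$ of a known vector, and then the image of a known vector. By invariance of Haar measure, after each disclosure $U$ is conditionally uniform among the unitary matrices consistent with the disclosed pairs. Hence, given $\mathcal F_{k-1}$, the component $w$ of $U^*v^k$ orthogonal to $V_{k-1}$ has known length. If $w\neq0$, its direction is uniform in $V_{k-1}^\perp$.

Let $P$ be the orthogonal projector onto $V_{k-1}$. Set

$$g^k=Pf^k+\|(I-P)f^k\|\,w/\|w\|$$

if $w\ne0$, and $g^k=f^k$ otherwise. This vector is $\mathcal F_k$-measurable, and it is standard Gaussian conditionally on $\mathcal F_{k-1}$. So the vectors $g^k$ are independent.

Almost surely, $U^*v^k\in V_{k-1}+\operatorname{span}\{g^k\}$. Induction gives $V_{k-1}\subset\operatorname{span}\{De,\dots,D^ke\}+W$, and the assertion follows. ∎
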